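# Beyond Center Dominance: Linear Mode Connectivity at Any Depth via Random Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed random weights can make independent training runs linearly mode connected without alignment. The guarantee of Bürgin et al. (2026) covers one layer with Gaussian inputs, and is small only when the ratio $\beta$ of trainable to fixed weights is small. We remove this restriction for trained networks. At the equilibrium of noisy training with weight decay, we improve their chord deviation bound from $\beta^{3/2}$ to $\sqrt{\kappa\beta}$, where $\beta>0$ is arbitrary and $\kappa$ compares the training noise with the variance of the fixed weights. This rate is sharp. At any fixed depth, we bound the loss barrier by $\sqrt\kappa$ up to logarithms, uniformly in the width and the input distribution. These networks can match the loss of standard networks. For wide shallow networks, we also obtain connectivity of all near-minimizers, whichever optimizer finds them.

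## 1 Introduction

Neural networks have many parameter symmetries, and independent training runs usually select different representatives of similar solutions. Linear mode connectivity (LMC), meaning low loss along the segment between two solutions (Frankle et al., 2020), therefore tends to appear only after their neurons have been matched (Entezari et al., 2022; Ainsworth et al., 2023).

An alternative is to break the symmetries before training (Lim et al., 2024; Ziyin et al., 2025). Bürgin et al. (2026) study such methods through effective weights $F+D\odot W$, where only $W$ is trained. The rows of $F$ are the *centers* of the neurons. Their main LMC result (their Thm. 5.1) concerns a ReLU layer with inputs $\mathcal N(0,\Sigma)$. If each trainable part is at most $\beta<1$ times its center, then the deviation $\xi$ of the interpolated layer from the interpolated activations satisfies
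$$\sup_{\lambda\in[0,1]}\|\xi(\lambda;\cdot)\|_{L^2}=\mathcal O(\beta^{3/2})\,\|F\Sigma^{1/2}\|_F. \tag{1}$$

Their identifiability estimates also require dominant centers. Such a network stays near a random feature model, which leads them to posit a tradeoff between identifiability and feature learning. For arbitrary weights, the order of (1) cannot be improved (§5), so a better rate must use the fact that the weights were trained. This raises a question:

> Do random centers make trained networks identifiable and linearly connected even when the learned weights are much larger than the centers?

**Our Contributions.** We show that they do, for Gaussian centers and training with weight decay. The governing quantity is a ratio $\kappa$ of hyperparameters, which can be small however large $\beta$ is.

- At equilibrium, $\beta^{3/2}$ in (1) improves to $\sqrt{\kappa\beta}$ in mean square, with no restriction on $\beta$ (Thm. 5.1). This is optimal (Prop. 5.2).
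- At any depth, independent runs agree neuron by neuron and are linearly connected, with bounds free of the width (Thms. 4.4 and 5.3, Cor. 5.4). Inputs need not be Gaussian, and features can be learned (Prop. 4.5).
- Reassigning features has a quantified cost without center dominance (Thm. 4.1). This yields LMC for all near-minimizers of a wide shallow network (Thm. 5.5).

## 2 Related Work

**Linear Mode Connectivity.** Ferbach et al. (2024) prove LMC *after alignment* for two-layer mean-field networks. They also treat deep networks with independent neurons, at widths that grow as an iterated exponential in the depth. Ito et al. (2025) observe unaligned LMC in very wide models. Zhou et al. (2023) relate LMC to linearity of hidden features, and our layer recursion uses the product term they isolate. To our knowledge, (1) and its smooth-activation variant are the best previous bounds for symmetry-broken architectures.

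**Anchored Weights and Posteriors.** Ziyin et al. (2025) show that a Gaussian shift combined with weight decay removes reflection symmetries. For two-layer networks of infinite width, arXiv:2612.09583 describes minimizers under anchored weight decay by optimal transport maps. Tiwary et al. (2026) bound the Poincaré constant of deep posteriors, for bounded smooth activations, a fixed dataset and large width. Our results require no such inequality for the posterior, and apply to multimodal laws.

**Random Perturbations.** Integration by parts against a Gaussian field is a standard way to compare two Gibbs samples (Panchenko, 2013; Chatterjee, 2015), and Lem. 4.2 is a version of it. The resulting identity resembles those for matrix Stein pairs (Mackey et al., 2014). The new step that carries it through dependent layers is Lem. B.1. That random perturbations isolate minimizers is also classical (Mulmuley et al., 1987; Cox, 2018). Thm. 4.1 is a quantitative form, related to arguments of Suggala and Netrapalli (2020) and Carlier et al. (2024).

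## 3 Preliminaries

### 3.1 Symmetry Breaking and Interpolation

Consider a network with widths $m_0,\dots,m_L$, let $m:=\max_j m_j$, and set
$$h_0=x,\qquad z_j=\Theta_jh_{j-1},\qquad h_j=\eta_j(z_j),\qquad \Theta_j=F_j+D_j\odot W_j.$$
Each $\eta_j$ is $1$-Lipschitz with $\eta_j(0)=0$. The $i$-th row of $\Theta_1$ is written $\theta_i=f_i+r_i$, with center $f_i$ and trainable part $r_i=d_i\odot w_i$.

Two runs $A,B$ share $F$ and $D$. For any quantity $X$, put $\Delta X:=X^A-X^B$. Along $W(\lambda):=(1-\lambda)W^A+\lambda W^B$, the *chord deviation* of layer $j$ and the *barrier* of a loss $\mathcal L$ are
$$\xi_j(\lambda;x):=h_j(W(\lambda);x)-(1-\lambda)h_j^A(x)-\lambda h_j^B(x),$$
$$\mathrm{bar}(W^A,W^B):=\sup_{\lambda\in[0,1]}\big\{\mathcal L(W(\lambda))-(1-\lambda)\mathcal L(W^A)-\lambda\mathcal L(W^B)\big\}.$$

### 3.2 Setup and Assumptions

Inputs have a finite second moment $\Sigma:=\mathbb E_x[xx^\top]\neq0$, and $\|u\|_\Sigma^2:=u^\top\Sigma u$. They lie in a subspace with orthonormal basis $U\in\mathbb R^{m_0\times k}$, where $U=I$ is allowed. The loss $\mathcal L$ is any continuous nonnegative function of $(\Theta_1U,\Theta_2,\dots,\Theta_L)$ with at most polynomial growth. With weight decay $\omega>0$, the objective is
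$$J(W):=\mathcal L(W)+\tfrac\omega2\|W\|^2,\qquad \|W\|^2:=\textstyle\sum_j\|W_j\|_F^2.$$

Throughout, $D$ is deterministic. The entries of $F$ are independent centered Gaussians, possibly of variance zero. For the first layer, define
$$C_i:=\mathrm{Cov}(U^\top f_i),\qquad S_i:=U^\top\mathrm{Diag}(d_i)^2U,\qquad s_i^2:=\mathbb E\|f_i\|_\Sigma^2.$$

**Assumption 3.1 (Visible centers).** For some $\sigma>0$ and all $i$, we have $C_i\succ0$ and $C_i\succeq\sigma^2S_i$.

**Assumption 3.2 (Dense centers).** Every entry of every $F_j$ has variance at least $\sigma^2>0$, and every entry of every $D_j$ lies in $(0,1]$.

The second assumption implies the first. After rescaling $W$, it covers *syre* (Ziyin et al., 2025).

The first assumption also covers $W$-asymmetric layers (Lim et al., 2024) on low-dimensional data. If frozen entries have variance $\sigma_F^2$, then $C_i=\sigma_F^2(I-S_i)$. Hence $\|S_i\|_{\rm op}\le1-p/2$ permits $\sigma^2=p\sigma_F^2/2$. When entries are frozen independently with probability $p$, this condition holds with high probability on sufficiently incoherent subspaces (Bürgin et al., 2026, Thm. 4.4).

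**Definition 3.3 (Equilibrium pair).** Fix $T>0$. Draw $F$ once. Given $F$, draw $W^A$ and $W^B$ independently from $\mu_F(dW)\propto e^{-J(W)/T}dW$. Set
$$t:=T/\omega,\qquad \kappa:=t/\sigma^2.$$

For smooth losses, $\mu_F$ is the stationary law of Langevin training at temperature $T$. The ratio $\kappa$ compares the variance $t$ caused by noise alone with the variance of the centers. The symbol $\mathbb E$ averages over $F$ and the runs, and $\mathbb E_x$ averages over inputs.

## 4 Neuron Identifiability

We first show that moving a trained neuron is costly. We then show that independent runs learn the same neurons.

### 4.1 Realization Cost Sensitivity

Let $W^*$ be a minimizer of $J$, chosen measurably in $F$. For a first-layer neuron $i$, define
$$\beta_i^*:=\frac{(\mathbb E\|r_i^*\|_\Sigma^2)^{1/2}}{s_i},\qquad \mathrm{dist}_i(W):=\frac{\mathbb E_x|(\theta_i-\theta_i^*)^\top x|}{s_i}.$$

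**Theorem 4.1 (Sensitivity without center dominance).** *Under Assumption 3.1, for each $i$ and $\tau\in(0,1]$ there is $\Xi_i=\Xi_i(F)\ge0$ with $\mathbb E\,\Xi_i\le1+2\beta_i^*$ such that, for all $W$ simultaneously,*
$$\mathrm{dist}_i(W)\le\frac{J(W)-J(W^*)}{\omega\sigma^2\tau}+\tau\,\Xi_i. \tag{2}$$
*In particular, fix $i$ and $\varrho,\delta\in(0,1]$. With probability at least $1-\delta$, every $W$ with $\mathcal L(W)\le\mathcal L(W^*)$ and $\mathrm{dist}_i(W)\ge\varrho$ satisfies*
$$\|W\|^2-\|W^*\|^2\ge\frac{\delta\varrho^2\sigma^2}{2(1+2\beta_i^*)}. \tag{3}$$

See §B.1 for the proof. Bound (3) covers every permutation, rescaling or data-dependent symmetry that moves neuron $i$ by at least $\varrho$. For permutations with dominant centers, the two-sided estimate of Bürgin et al. (2026, Thm. 4.5) is more precise. Bound (3) continues to hold when the trainable parts dominate.

### 4.2 Agreement Across Runs

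Shifting the centers tilts the equilibrium law exponentially. This turns a comparison of two runs into a statement about one.

**Lemma 4.2 (Two-run identity).** *Let $v\sim\mathcal N(0,C)$ in $\mathbb R^N$ with $C\succ0$. Let $M$ be a matrix with $N$ rows, $S:=MM^\top$, and $\Psi:\mathbb R^N\to[0,1]$ measurable. Given $v$, draw $w^A,w^B$ independently with density proportional to $\Psi(v+Mw)e^{-\|w\|^2/2t}$, assumed to have positive integral for every $v$. Put $a:=v+Mw$ and $g:=tSC^{-1}v$, and assume $\mathbb E\|a\|^2<\infty$. For $u\in\mathbb R^N$, bounded measurable $\psi$, and Lipschitz $\chi$,*
$$\mathbb E\big[\chi(v)\,\Delta\psi(a)\,\langle u,\Delta a\rangle\big]=2\,\mathbb E\big[\psi(a^A)\big(\chi(v)\langle u,g\rangle-t\,\partial_{Su}\chi(v)\big)\big]. \tag{4}$$
*For $\chi\equiv1$, it suffices that $\psi(a)$ be square integrable.*

**Theorem 4.3 (Identifiability in the first layer).** *Under Assumption 3.1, an equilibrium pair satisfies, for every $i$,*
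$$\mathbb E\|\Delta\theta_i\|_\Sigma^2\le2\kappa(1+\beta_i)s_i^2,\qquad\text{where }\ \beta_i:=(\mathbb E\|r_i^A\|_\Sigma^2)^{1/2}/s_i.$$

Both proofs are in §B.2. Deeper layers are harder, because their inputs depend on the trained weights. Bounding $\Delta\Theta_j$ in Frobenius norm would lose a power of the width. The next theorem avoids this loss. Define
$$\Lambda:=3+\log(1+4/\kappa),\qquad \mathcal B_R:=\{\|\Theta_j^A\|_{\rm op},\|\Theta_j^B\|_{\rm op}\le R\text{ for all }j\}.$$

**Theorem 4.4 (Identifiability at any depth).** *Under Assumption 3.2, let $R\ge2\sigma\sqrt m$. An equilibrium pair satisfies, for every input $x$ and layer $j$,*
$$\mathbb E\big[\mathbf 1_{\mathcal B_R}\|\Delta z_j(x)\|^2\big]\le3\kappa\,\Lambda^{2j-2}R^{2j}\|x\|^2.$$

The proof is in §B.3. On $\mathcal B_R$, the preactivation has norm at most $R^j\|x\|$. Relative to that scale, the runs differ by $\sqrt\kappa$ up to logarithms, with no permutation applied.

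### 4.3 Identifiability vs. Feature Learning

We now check that $\mathcal B_R$ is likely for an $R$ independent of the width, and that the network can still learn.

**Assumption 4.A (Supervised setting).** The loss is $\mathcal L=\mathbb E_{x,y}\,\ell(h_L(x),y)$, where $\ell\ge0$ is convex and $1$-Lipschitz in its first argument. Moreover, $\mathbb E_y\ell(0,y)\le1$ and $\mathbb E_x\|x\|^2\le1$. All entries of $D$ equal $1$, all entries of $F$ have standard deviation $\sigma=\alpha/(2\sqrt m)$, and $\alpha,\kappa\in(0,1]$.

The data distribution may be an empirical one.

**Proposition 4.5 (Norms and loss at equilibrium).** *Under Assumption 4.A, put $R_0:=3+\sqrt{1+2(1+3^L)/\omega}$. Then $\mathbb P(\mathcal B_{R_0})\ge1-3Le^{-2m}$. Moreover, for every standard network with deterministic weights $\Theta^\circ$ and $\max_j\|\Theta_j^\circ\|_{\rm op}\le b$,*
$$\mathbb E\,\mathcal L(W^A)\le\mathcal L(\Theta^\circ)+\tfrac\omega2\|\Theta^\circ\|^2+(b+2\alpha)^L-b^L. \tag{5}$$

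See §B.4 for the proof. For small $\alpha$, the loss is essentially at most the best regularized objective of a network without symmetry breaking. At fixed $\kappa$, the bound of Thm. 4.4 with $R=R_0$ does not depend on $\alpha$. Thus identifiability persists as the centers become negligible, provided the noise is reduced with them. The limits on feature learning found by Bürgin et al. (2026, §4.5) come from center dominance, which identifiability does not require.

## 5 Linear Mode Connectivity

We begin in the setting of (1). For $\beta>0$, let $\mathcal E_\beta$ denote its hypothesis:
$$\|r_i^A\|_\Sigma\le\beta\|f_i\|_\Sigma\quad\text{and}\quad\|r_i^B\|_\Sigma\le\beta\|f_i\|_\Sigma\qquad\text{for all }i.$$

**Theorem 5.1 (Chord deviation at every scale, ReLU).** *Let $\eta_1=\mathrm{ReLU}$, $x\sim\mathcal N(0,\Sigma)$, and $\beta\in(0,\infty)$.*

*(i) Any weights satisfying $\mathcal E_\beta$ obey*
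$$\sup_\lambda\|\xi_1(\lambda;\cdot)\|_{L^2}^2\le\tfrac12\min\{\beta^3,\beta^2\}\,\|F_1\Sigma^{1/2}\|_F^2.$$

*(ii) Under Assumption 3.1, for every loss, an equilibrium pair obeys*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_\beta}\sup_\lambda\|\xi_1(\lambda;\cdot)\|_{L^2}^2\Big]\le\tfrac12\,\kappa\beta\;\mathbb E\|F_1\Sigma^{1/2}\|_F^2.$$

The proof is in §C.1. Part (i) recovers (1), and part (ii) is the improvement. For $\beta<1$, it gains a factor $\kappa/\beta^2$ in the squared bound. For any $\beta$, it tends to zero with $\kappa$. The next result shows that (ii) is optimal throughout the range where it improves on (i).

**Proposition 5.2 (Sharpness).** *There is an absolute constant $c>0$ with the following property. For all $\beta>0$ and $0<\kappa\le\min\{\beta^2,\beta\}$, there are a loss and a single ReLU neuron satisfying Assumption 3.2 with $\sigma=1$, with center and input both distributed as $\mathcal N(0,I_2)$, such that*
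$$\mathbb E\big[\mathbf 1_{\mathcal E_\beta}\|\xi_1(\tfrac12;\cdot)\|_{L^2}^2\big]\ge c\,\kappa\beta.$$

The construction in §C.2 also gives weights that attain (i) up to a constant. We now pass to the whole network, with arbitrary inputs and activations.

**Theorem 5.3 (Chord deviation at any depth).** *Under Assumption 3.2, let $R\ge2\sigma\sqrt m$. For every loss and every input $x$, an equilibrium pair satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal B_R}\sup_\lambda\|\xi_L(\lambda;x)\|^2\Big]\le7\kappa\,\Lambda^{2L-2}R^{2L}\|x\|^2.$$

At each fixed depth, the dependence on small $\kappa$ is optimal up to the power of $\Lambda$ (§C.2). Prop. 4.5 then gives LMC with no hypothesis on the size of the trained weights.

**Corollary 5.4 (Unaligned LMC).** *Under Assumption 4.A, for $\delta\in(0,1)$, an equilibrium pair satisfies*
$$\mathrm{bar}(W^A,W^B)\le R_0^L\,\Lambda^{L-1}\sqrt{7\kappa/\delta}$$
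*with probability at least $1-\delta-3Le^{-2m}$.*

Both proofs are in §C.3. For one hidden layer, equilibrium is unnecessary: a small optimization error is enough.

**Theorem 5.5 (LMC for all near-minimizers).** *Let $L=1$, $n:=m_1$, $\mathbb E_x\|x\|^2=1$, and*
$$\mathcal L=\mathbb E_{x,y}\,\ell\Big(\frac1n\sum_{i=1}^nc_i\,\eta(\theta_i^\top x),\,y\Big)<\infty.$$
*Here the $c_i\in[-1,1]$ are fixed and $\eta$ is $1$-Lipschitz. The function $\ell\ge0$ is convex and $1$-Lipschitz in its first argument, with $1$-Lipschitz derivative. Let $D\equiv1$, let $F$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, and let $\omega=\omega_0/n$. For $\varepsilon\in[0,1]$, put $\mathcal S_\varepsilon:=\{W:J(W)\le\min J+\varepsilon\}$. For all $\sigma,\omega_0>0$,*
$$\mathbb E\sup_{W^A,W^B\in\mathcal S_\varepsilon}\mathrm{bar}(W^A,W^B)\le K\sqrt{\varepsilon+1/n},$$
*where $K$ depends only on $\sigma$ and $\omega_0$.*

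See §C.4 for the proof. Neither the required accuracy nor the required width depends on the input dimension or the sample size.

## 6 Conclusion

Random centers make trained networks identifiable and linearly connected without having to dominate the learned weights. At equilibrium, they only need to dominate the training noise.

Our bounds average over the centers, and we make no claim about how long training takes to reach equilibrium or a near-minimizer. The deep results need dense centers, so they do not cover deep $W$-asymmetric networks. Their constants grow exponentially with depth, and we do not know whether their logarithmic factors are necessary.

# Appendices

## A Notation and Standard Facts

**Gaussian facts.**

- **(G1)** Let $v\sim\mathcal N(0,C)$ with $C\succ0$, and let $\phi$ be locally absolutely continuous along lines parallel to $p$. Then $\mathbb E\,\partial_p\phi(v)=\mathbb E[\phi(v)\langle p,C^{-1}v\rangle]$ whenever both integrands are integrable.
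- **(G2)** For $\zeta\sim\mathcal N(0,1)$ and locally Lipschitz $\phi$, we have $\mathrm{Var}\,\phi(\zeta)\le\mathbb E\,\phi'(\zeta)^2$.
- **(G3)** Let $X$ have at most $m$ rows and columns, with i.i.d. $\mathcal N(0,s^2)$ entries. Then $\mathbb E\|X\|_{\rm op}\le2s\sqrt m$, and $\mathbb P(\|X\|_{\rm op}>2s\sqrt m+r)\le e^{-r^2/2s^2}$ for $r\ge0$ (Davidson and Szarek, 2001, Thm. II.13).

The expectation bound in (G3) extends to independent centered Gaussian entries of variance at most $s^2$. To see this, add an independent Gaussian matrix that completes the variances, and apply Jensen's inequality.

**Moments.** Let $\gamma:=\mathcal N(0,tI)$ on the trainable weights. Since $\mathcal L\ge0$, Jensen's inequality gives
$$\frac{d\mu_F}{d\gamma}=\frac{e^{-\mathcal L/T}}{\int e^{-\mathcal L/T}d\gamma}\le\exp\Big(\frac1T\int\mathcal L\,d\gamma\Big). \tag{6}$$
Hence $\int\|W\|^2d\mu_F\le4t\log\int e^{\|W\|^2/4t}d\mu_F$ grows at most polynomially in $F$. So does $\|W^*\|^2\le2J(0)/\omega$. All second moments of weights used below are therefore finite.

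**Chords.** For a $1$-Lipschitz map $\eta$, the triangle inequality gives
$$\|\eta((1-\lambda)p+\lambda q)-(1-\lambda)\eta(p)-\lambda\eta(q)\|\le2\lambda(1-\lambda)\|p-q\|\le\tfrac12\|p-q\|. \tag{7}$$

**First-layer coordinates.** Stack the vectors $U^\top f_i$, $U^\top\theta_i$ and $w_i$ into $v$, $a$ and $w$. Then $a=v+Mw$, where $M$ is block diagonal with blocks $U^\top\mathrm{Diag}(d_i)$. The matrices $C=\mathrm{Cov}(v)$ and $S=MM^\top$ have blocks $C_i$ and $S_i$.

Conditionally on $F_2,\dots,F_L$, an equilibrium pair has the form in Lem. 4.2. The function $\Psi$ is the $\gamma$-average of $e^{-\mathcal L/T}$ over $W_2,\dots,W_L$. Thus (4) holds conditionally, and also after averaging over $F_2,\dots,F_L$.

For a neuron $i$ and an input $x$, let $u_x$ equal $U^\top x$ in block $i$ and zero elsewhere. Put $s_x^2:=u_x^\top Cu_x$. Then $\langle u_x,a\rangle=\theta_i^\top x$ and $\mathbb E_xs_x^2=s_i^2$. Assumption 3.1 gives $0\preceq C^{-1/2}SC^{-1/2}\preceq\sigma^{-2}I$, so
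$$u_x^\top Su_x\le\sigma^{-2}s_x^2,\qquad \|Su_x\|_{C^{-1}}\le\sigma^{-2}s_x,\qquad \mathbb E\langle u_x,g\rangle^2\le\kappa^2s_x^2. \tag{8}$$

## B Neuron Identifiability (§4)

### B.1 Proof of Thm. 4.1 (Realization Cost Sensitivity)

Use first-layer coordinates, and write $V(v):=\min J$, suppressing $F_2,\dots,F_L$. Fix $x$ and put $u:=u_x$. If $Su=0$, then $M^\top u=0$, so this $x$ contributes nothing to $\mathrm{dist}_i$. Assume $Su\ne0$.

**Step ①: Shifting the centers.** Replacing $(v,w)$ by $(v+qSu,\,w-qM^\top u)$ leaves $a$ unchanged. Therefore, for all $q\in\mathbb R$,
$$V(v+qSu)=\min_W\big\{J(W)-\omega q\langle u,Mw\rangle\big\}+\tfrac\omega2q^2u^\top Su. \tag{9}$$
The minimum is finite and concave in $q$, so $V$ is locally Lipschitz along this line. Inserting $W^*$ gives an upper bound that is tight at $q=0$. Hence $\partial_{Su}V(v)=-\omega\langle u,Mw^*\rangle$ wherever the derivative exists.

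Now fix $q:=\tau\sigma^2/s_x$ and $p:=qSu$, and define
$$K_x:=\omega q^2u^\top Su+2V(v)-V(v+p)-V(v-p).$$
Insert $W$ in (9) at $q$, insert $W^*$ at $-q$, and add the two inequalities. Doing the same with the signs reversed gives
$$\omega q\,|(\theta_i-\theta_i^*)^\top x|\le J(W)-J(W^*)+K_x. \tag{10}$$
Taking $W=W^*$ shows that $K_x\ge0$.

**Step ②: Averaging the second difference.** Let $b:=\|p\|_{C^{-1}}$, so that $b\le\tau\le1$ by (8). Write $v=v_\perp+\zeta p/b$, where $\zeta:=\langle p,C^{-1}v\rangle/b$ is standard normal and independent of $v_\perp$. Condition on everything except $\zeta$, and put $\phi(\zeta):=V(v)$. A Gaussian change of variables gives
$$\mathbb E_\zeta[2\phi(\zeta)-\phi(\zeta+b)-\phi(\zeta-b)]=\mathbb E_\zeta\big[\phi(\zeta)\big(2-2e^{-b^2/2}\cosh(b\zeta)\big)\big].$$
The second factor has mean zero and second moment $4(\cosh(b^2)-1)\le4b^4$. By Step ①, $|\phi'|=\omega q\,|x^\top r_i^*|/b$ almost everywhere. Cauchy–Schwarz, (G2) and (8) now yield
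$$\frac{\mathbb EK_x}{\omega q}\le\tau s_x+2\tau\big(\mathbb E(x^\top r_i^*)^2\big)^{1/2}.$$

**Step ③: Averaging over inputs.** Set $\Xi_i:=(\tau s_i)^{-1}\mathbb E_x[K_x/(\omega q)]$, with the integrand taken to be zero when $Su_x=0$. By Step ② and Jensen's inequality, $\mathbb E\,\Xi_i\le1+2\beta_i^*$. Divide (10) by $\omega qs_i$ and average over $x$. Since $\mathbb E_xs_x\le s_i$, this proves (2).

For (3), take $\tau:=\delta\varrho/(2(1+2\beta_i^*))$. By Markov's inequality, $\tau\Xi_i\le\varrho/2$ with probability at least $1-\delta$. On this event, every $W$ as in the statement satisfies
$$\tfrac\omega2(\|W\|^2-\|W^*\|^2)\ge J(W)-J(W^*)\ge\tfrac12\omega\sigma^2\tau\varrho.\qquad\square$$

### B.2 Proofs of Lem. 4.2 and Thm. 4.3 (First Layer)

*Proof of Lem. 4.2.* Let $\nu_v$ be the law of $a$ given $v$, and put $\bar\psi(v):=\int\psi\,d\nu_v$. At the center $v+qSu$, substitute $w'=w+qM^\top u$. Then $a=v+Mw'$, and the Gaussian weight is a constant multiple of $e^{-\|w'\|^2/2t}e^{q\langle u,a\rangle/t}$. Thus, for every real $q$,
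$$\nu_{v+qSu}(da)\propto e^{q\langle u,a\rangle/t}\,\nu_v(da),$$
with a finite normalizing constant. It follows that $q\mapsto\bar\psi(v+qSu)$ is smooth, and
$$\partial_{Su}\bar\psi(v)=\frac1t\,\mathrm{Cov}_{\nu_v}\big(\psi(a),\langle u,a\rangle\big)=\frac1{2t}\,\mathbb E\big[\Delta\psi(a)\,\langle u,\Delta a\rangle\,\big|\,v\big].$$
Apply (G1) to $\chi\bar\psi$ in the direction $Su$. All terms are integrable, because $\psi$ is bounded, $\chi$ is Lipschitz and $a\in L^2$. Multiplying by $2t$ gives (4). The last assertion follows by truncating $\psi$ and passing to the limit in $L^2$. $\square$

*Proof of Thm. 4.3.* Take $\chi\equiv1$, $u=u_x$ and $\psi(a)=\langle u_x,a\rangle$ in (4). This gives
$$\mathbb E(x^\top\Delta\theta_i)^2=2\,\mathbb E\big[(x^\top\theta_i^A)\langle u_x,g\rangle\big].$$
Average over $x$, and use Cauchy–Schwarz with (8). The result is at most $2\kappa s_i(\mathbb E\|\theta_i^A\|_\Sigma^2)^{1/2}\le2\kappa(1+\beta_i)s_i^2$. $\square$

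### B.3 Proof of Thm. 4.4 (Any Depth)

The difficulty is that a weight matrix may depend arbitrarily on the vector it multiplies. We handle this by comparing all powers of the matrix.

**Lemma B.1 (Dependent products).** *Let $a^A,a^B$ be random variables, and let $Q(a)$ be a symmetric matrix with $\|Q(a)\|_{\rm op}\le1$. Suppose that*
$$\mathbb E\langle\Delta(y'y^\top),\Delta Q\rangle_F\le2\kappa \tag{11}$$
*for all measurable vector fields $y(a),y'(a)$ of norm at most $1$. Then every such $y$ satisfies*
$$\mathbb E\|\Delta(Qy)\|^2+\kappa\le\Lambda^2\big(\mathbb E\|\Delta y\|^2+\kappa\big).$$
*If $y$ is constant, then $\mathbb E\|\Delta(Qy)\|^2\le2\kappa$.*

*Proof.* **Step ①: A three-term inequality.** Put $y_n:=Q^ny$ and $e_n:=(\mathbb E\|\Delta y_n\|^2)^{1/2}$. Then $\|y_n\|\le1$ and $e_n\le2$. With $\bar X:=(X^A+X^B)/2$, we have the exact product rule $\Delta(XY)=(\Delta X)\bar Y+\bar X\Delta Y$. In particular,
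$$(\Delta Q)\bar y_n=\Delta y_{n+1}-\bar Q\Delta y_n.$$
Using this for $n$ and $n+1$, together with the symmetry of $Q$,
$$\begin{aligned}
\langle\Delta(y_{n+1}y_n^\top),\Delta Q\rangle_F
&=\langle\Delta y_{n+1},(\Delta Q)\bar y_n\rangle+\langle(\Delta Q)\bar y_{n+1},\Delta y_n\rangle\\
&=\|\Delta y_{n+1}\|^2+\langle\Delta y_{n+2},\Delta y_n\rangle-2\langle\Delta y_{n+1},\bar Q\Delta y_n\rangle.
\end{aligned}$$
By (11) and Cauchy–Schwarz,
$$e_{n+1}^2\le e_ne_{n+2}+2e_ne_{n+1}+2\kappa. \tag{12}$$
If $y$ is constant, then $e_0=0$, and (12) gives the last assertion.

**Step ②: Bounding the first ratio.** Put $b_n:=(e_n^2+\kappa)^{1/2}$. Cauchy–Schwarz in $\mathbb R^2$ gives $b_nb_{n'}\ge e_ne_{n'}+\kappa$. Thus (12) implies
$$b_{n+1}^2\le b_nb_{n+2}+2b_nb_{n+1}.$$
In terms of $\rho_n:=b_{n+1}/b_n$, this reads $\rho_n\le\rho_{n+1}+2$.

Let $N:=\lceil\frac12\log(1+4/\kappa)\rceil\ge1$. Then
$$\prod_{n=0}^{N-1}\rho_n=\frac{b_N}{b_0}\le\sqrt{1+4/\kappa}\le\exp(N).$$
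So $\rho_n\le3$ for some $n\le N-1$. Therefore $\rho_0\le3+2(N-1)\le\Lambda$, as claimed. $\square$

*Proof of Thm. 4.4.* **Step ①: Restriction.** Let $\mathcal K:=\{\max_j\|\Theta_j\|_{\rm op}\le R\}$. No entry of $D$ vanishes, so $\mu_F(\mathcal K)>0$ for every $F$. Let $\mathbb E'$ refer to drawing $F$ from its original Gaussian law, and then drawing both runs independently from $\mu_F(\cdot\mid\mathcal K)$. For every $X\ge0$,
$$\mathbb E[\mathbf 1_{\mathcal B_R}X]=\mathbb E'[\mu_F(\mathcal K)^2X]\le\mathbb E'X. \tag{13}$$

**Step ②: Verifying (11).** Apply Lem. 4.2 under $\mathbb E'$, with $v=F$, $a=(\Theta_1,\dots,\Theta_L)$, $M=\mathrm{Diag}(D)$ and $\Psi=\mathbf 1_{\mathcal K}e^{-\mathcal L/T}$. Let $G_j$ be the block of $g$ belonging to layer $j$. Its entries are independent centered Gaussians with standard deviation at most $t/\sigma=\kappa\sigma$. By (G3),
$$\mathbb E'\|G_j\|_{\rm op}\le2\kappa\sigma\sqrt m\le\kappa R.$$

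Define the symmetric dilation
$$\widehat X:=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
It is linear in $X$ and has the same operator norm. Put $Q:=\widehat\Theta_j/R$. Apply (4) with $\chi\equiv1$ to each matrix entry and sum:
$$\mathbb E'\langle\Delta(y'y^\top),\Delta Q\rangle_F=\frac2R\,\mathbb E'\big[y'(a^A)^\top\widehat G_j\,y(a^A)\big]\le2\kappa.$$

**Step ③: Induction over layers.** We may assume $x\ne0$. On $\mathcal K$, the vector $y:=(0,h_{j-1})/(R^{j-1}\|x\|)$ has norm at most $1$, and $Qy=(z_j,0)/(R^j\|x\|)$. Put
$$p_j:=\frac{\mathbb E'\|\Delta z_j\|^2}{R^{2j}\|x\|^2}.$$
For $j=1$, the vector $y$ is constant, so $p_1\le2\kappa$. For $j\ge2$, Lem. B.1 and $\|\Delta h_{j-1}\|\le\|\Delta z_{j-1}\|$ give $p_j+\kappa\le\Lambda^2(p_{j-1}+\kappa)$. Hence $p_j\le3\kappa\Lambda^{2j-2}$, and (13) completes the proof. $\square$

### B.4 Proof of Prop. 4.5 (Feature Learning)

**Step ①: Norms.** We have $t\le\sigma^2\le1/(4m)$. By (G3), $\|F_j\|_{\rm op}\le2$ for all $j$, except with probability at most $Le^{-2m}$. Fix such an $F$.

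We have $\mathcal L\le1+\prod_j\|\Theta_j\|_{\rm op}$. Under $\gamma$, the layers are independent and $\int\|W_j\|_{\rm op}\,d\gamma\le1$. Thus $\int\mathcal L\,d\gamma\le1+3^L$. With $r:=R_0-3$, (6) and (G3) give
$$\mu_F(\|W_j\|_{\rm op}>1+r)\le\exp\Big(\frac{1+3^L}{\omega t}-\frac{r^2}{2t}\Big)=e^{-1/(2t)}\le e^{-2m}.$$
A union bound over the layers and both runs proves the first claim.

**Step ②: Loss.** The law $\mu_F$ minimizes $\int\mathcal L\,d\nu+T\,\mathrm{KL}(\nu\|\gamma)$, because this functional equals $T\,\mathrm{KL}(\nu\|\mu_F)$ plus a constant. Compare with $\nu=\mathcal N(\Theta^\circ,tI)$, for which $T\,\mathrm{KL}(\nu\|\gamma)=\frac\omega2\|\Theta^\circ\|^2$. Dropping $\mathrm{KL}(\mu_F\|\gamma)\ge0$ and averaging over $F$ gives
$$\mathbb E\,\mathcal L(W^A)\le\mathbb E\,\mathcal L(\Theta^\circ+Z)+\tfrac\omega2\|\Theta^\circ\|^2.$$
On the right, the loss is evaluated at effective weights, and $Z$ has i.i.d. $\mathcal N(0,\sigma^2+t)$ entries.

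By induction over layers, adding $Z$ changes the output by at most
$$\Big(\prod_j(b+\|Z_j\|_{\rm op})-b^L\Big)\|x\|.$$
The $Z_j$ are independent, and $\mathbb E\|Z_j\|_{\rm op}\le2\alpha$ by (G3). Since $\ell$ is $1$-Lipschitz, (5) follows. $\square$

## C Linear Mode Connectivity (§5)

### C.1 Proof of Thm. 5.1 (One Layer)

**Step ①: Sign changes.** Fix $i$, write $z:=\theta_i^\top x$, and put $Y_i:=|\Delta z|\,\mathbf 1\{z^Az^B<0\}$. The chord deviation of this neuron vanishes unless $z^Az^B<0$. In that case, its absolute value is
$$\min\{(1-\lambda)|z^A|,\lambda|z^B|\}\le\frac{|z^Az^B|}{|z^A|+|z^B|}\le\frac{|\Delta z|}4.$$
Therefore
$$\sup_\lambda\|\xi_1(\lambda;\cdot)\|_{L^2}^2\le\frac1{16}\sum_i\mathbb E_xY_i^2. \tag{14}$$

For fixed weights, represent $(z^A,z^B)$ as two linear forms of a standard Gaussian vector in $\mathbb R^2$. In polar coordinates, $Y_i=\rho\,\Omega$. The angular factor $\Omega\in[0,\|\Delta\theta_i\|_\Sigma]$ is independent of the radius $\rho$. Also $\mathbb E\rho^2=2$ and $\mathbb E\rho=\sqrt{\pi/2}\ge1$. Hence
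$$\mathbb E_xY_i^2\le2\|\Delta\theta_i\|_\Sigma^2\,\mathbb P_x(z^Az^B<0),\qquad \mathbb E_xY_i^2\le2\|\Delta\theta_i\|_\Sigma\,\mathbb E_xY_i. \tag{15}$$

**Step ②: Part (i).** On $\mathcal E_\beta$, we have $\|\Delta\theta_i\|_\Sigma\le2\beta\|f_i\|_\Sigma$, so we may assume $\|f_i\|_\Sigma>0$. If $\beta<1$, both $\theta_i^A$ and $\theta_i^B$ make a $\Sigma$-angle of at most $\arcsin\beta\le\pi\beta/2$ with $f_i$. The probability of a sign change is their mutual angle divided by $\pi$. For every $\beta$, it is therefore at most $\min\{\beta,1\}$. Now combine (14) with the first bound in (15).

**Step ③: Part (ii).** Put $\tilde\Sigma:=U^\top\Sigma U$. In (4), choose
$$u=u_x,\qquad \psi(a)=\tfrac12\,\mathrm{sgn}\langle u_x,a\rangle,\qquad \chi(v)=\|U^\top f_i\|_{\tilde\Sigma}=\|f_i\|_\Sigma.$$
Then $\Delta\psi\,\Delta z\ge Y_i$ and $|\partial_{Su}\chi|\le\|S_iU^\top x\|_{\tilde\Sigma}$. By Cauchy–Schwarz and (8),
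$$\mathbb E\big[\|f_i\|_\Sigma Y_i\big]\le\kappa s_is_x+t\,\|S_iU^\top x\|_{\tilde\Sigma}.$$
For the last term, Assumption 3.1 gives
$$\mathbb E_x\|S_iU^\top x\|_{\tilde\Sigma}^2=\mathrm{tr}\big((S_i\tilde\Sigma)^2\big)\le\big(\mathrm{tr}(S_i\tilde\Sigma)\big)^2\le\sigma^{-4}\big(\mathrm{tr}(C_i\tilde\Sigma)\big)^2=\sigma^{-4}s_i^4.$$
Averaging over $x$ yields
$$\mathbb E\big[\|f_i\|_\Sigma\,\mathbb E_xY_i\big]\le2\kappa s_i^2. \tag{16}$$
On $\mathcal E_\beta$, the second bound in (15) shows that (14) is at most $\frac\beta4\sum_i\|f_i\|_\Sigma\,\mathbb E_xY_i$. The claim follows from (16) and $\sum_is_i^2=\mathbb E\|F_1\Sigma^{1/2}\|_F^2$. $\square$

### C.2 Proof of Prop. 5.2 (Sharpness)

Here subscripts on $f$, $\theta$ and $x$ denote coordinates. The letter $c$ denotes positive absolute constants, and $\beta_0:=\min\{\beta,1\}$.

**Step ①: Construction.** Take $f\sim\mathcal N(0,I_2)$, $D=(1,1/K)$ with $K\ge1$, $\omega=1$ and $T=\kappa$. Define
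$$\mathcal L(\theta):=K\,\mathrm{dist}(\theta_1,\mathcal G)^2,\qquad \mathcal G:=\beta(\mathbb Z+\tfrac12).$$
As $K\to\infty$, the law of $\theta$ given $f$ converges weakly to the law with $\theta_2=f_2$ and
$$\mathbb P(\theta_1=q\mid f)\propto e^{-(q-f_1)^2/2\kappa},\qquad q\in\mathcal G.$$
If the inequalities in $\mathcal E_\beta$ are made strict, the integrand in the proposition is nonnegative and lower semicontinuous. It therefore suffices to prove the bound for the limit law, and then take $K$ large.

**Step ②: Near ties.** Consider the event that $f_2\in[1,2]$ and $|f_1-p|<\kappa/(4\beta)$ for some $p\in\beta\mathbb Z\cap[-1,1]$. Since $\kappa/(4\beta)\le\beta_0/4$, these intervals are disjoint and lie in $[-2,2]$. There are at least $1/\beta_0$ of them. So the event has probability at least $c\kappa/(\beta\beta_0)$.

On this event, the weights of the two nearest grid points $p\pm\beta/2$ differ by a factor of at most $e^{1/4}$. Moving $n$ grid points further out multiplies the weight by at most $e^{-n^2\beta^2/2\kappa}\le e^{-n^2/2}$. With conditional probability at least $c$, we therefore have
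$$\theta^A=(p+\beta/2,f_2),\qquad \theta^B=(p-\beta/2,f_2).$$
Both trainable parts then have norm at most $3\beta/4<\beta\|f\|$.

**Step ③: Chord deviation.** For these weights,
$$|\xi_1(\tfrac12;x)|=\tfrac12\big(\beta|x_1|/2-|px_1+f_2x_2|\big)_+.$$
This is at least $\beta/8$ when $x_1\in[1,2]$ and $|px_1+f_2x_2|\le\beta_0/4$. That set of inputs has probability at least $c\beta_0$. Thus $\|\xi_1(\frac12;\cdot)\|_{L^2}^2\ge c\beta^2\beta_0$. Multiplying by the probability from Step ② gives $c\kappa\beta$. $\square$

Since $\|f\|\le3$ on this event, Step ③ also shows that Thm. 5.1(i) has the optimal order.

For Thm. 5.3, take $\beta=1$ and $R=3$. Append $L-1$ scalar ReLU layers with standard Gaussian centers and $D_j=1$, and add $K(\Theta_j-1)^2$ to the loss for each. In the limit, $\xi_L=\xi_1$, and all operator norms on the event above are below $3$. The same argument gives $\mathbb E[\mathbf 1_{\mathcal B_3}\|\xi_L(\frac12;\cdot)\|_{L^2}^2]\ge c\kappa$ for $\kappa\le1$ and large $K$.

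### C.3 Proofs of Thm. 5.3 and Cor. 5.4 (Any Depth)

*Proof of Thm. 5.3.* Expanding the product of the interpolated matrix and its input gives
$$z_j(\lambda)-(1-\lambda)z_j^A-\lambda z_j^B=\Theta_j(\lambda)\,\xi_{j-1}-\lambda(1-\lambda)\,\Delta\Theta_j\,\Delta h_{j-1}.$$
On $\mathcal B_R$, we have $\|\Theta_j(\lambda)\|_{\rm op}\le R$ and $\|\Delta\Theta_j\|_{\rm op}\le2R$. Together with (7), this yields
$$\|\xi_j\|\le R\|\xi_{j-1}\|+\tfrac R2\|\Delta z_{j-1}\|+\tfrac12\|\Delta z_j\|,$$
where $\xi_0=0$ and $\Delta z_0:=0$. Iterating,
$$\sup_\lambda\|\xi_L\|\le\sum_{j=1}^LR^{L-j}\|\Delta z_j\|.$$
By Minkowski's inequality, Thm. 4.4 and $\Lambda\ge3$,
$$\Big(\mathbb E\big[\mathbf 1_{\mathcal B_R}\sup_\lambda\|\xi_L\|^2\big]\Big)^{1/2}\le\sqrt{3\kappa}\,R^L\|x\|\sum_{j=1}^L\Lambda^{j-1}\le\tfrac32\sqrt{3\kappa}\,\Lambda^{L-1}R^L\|x\|.$$
Squaring proves the claim, since $27/4\le7$. $\square$

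*Proof of Cor. 5.4.* Since $\ell$ is convex and $1$-Lipschitz, $\mathrm{bar}\le\sup_\lambda\mathbb E_x\|\xi_L(\lambda;x)\|$, as in Bürgin et al. (2026, Prop. 5.2). Thm. 5.3 applies because $R_0\ge\alpha=2\sigma\sqrt m$. It gives
$$\mathbb E[\mathbf 1_{\mathcal B_{R_0}}\mathrm{bar}^2]\le7\kappa\Lambda^{2L-2}R_0^{2L}.$$
Now apply Markov's inequality and Prop. 4.5. $\square$

### C.4 Proof of Thm. 5.5 (Near-Minimizers)

Here $s_i=\sigma$, and $K$ denotes constants depending only on $\sigma$ and $\omega_0$.

**Step ①: Norms.** Changing one row of $W$ by a vector $p$ changes $\mathcal L$ by at most $\|p\|/n$. Comparing $W^*$ with the matrix obtained by zeroing its $i$-th row gives $\|w_i^*\|\le2/\omega_0$. Hence $\beta_i^*\le2/(\omega_0\sigma)$.

For $W\in\mathcal S_\varepsilon$, put $q:=\|W\|/\sqrt n$. Comparison with the zero matrix gives $\frac{\omega_0}2q^2\le q+1$. Thus $\|W-W^*\|^2\le Kn$.

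**Step ②: Splitting the optimization error.** Let $W^{(i)}$ be $W^*$ with its $i$-th row taken from $W$. This replacement changes the output by
$$p_i(x):=\frac{c_i}n\big(\eta(x^\top\theta_i)-\eta(x^\top\theta_i^*)\big).$$
Let $\ell_*'$ be the derivative of $\ell$ at the output of $W^*$. Smoothness and convexity give, respectively,
$$\mathcal L(W^{(i)})-\mathcal L(W^*)\le\mathbb E_{x,y}\big[\ell_*'p_i+\tfrac12p_i^2\big],\qquad \sum_i\mathbb E_{x,y}[\ell_*'p_i]\le\mathcal L(W)-\mathcal L(W^*).$$
Weight decay is additive over rows, and $\sum_i\mathbb E_xp_i^2\le\|W-W^*\|^2/n^2$. Therefore
$$\sum_i\big(J(W^{(i)})-J(W^*)\big)\le\varepsilon+K/n.$$

**Step ③: The barrier.** Apply (2) to $W^{(i)}$, noting that $\mathrm{dist}_i(W^{(i)})=\mathrm{dist}_i(W)$. Averaging over $i$ gives
$$\sup_{W\in\mathcal S_\varepsilon}\frac1n\sum_i\mathrm{dist}_i(W)\le\frac{\varepsilon+K/n}{\omega_0\sigma^2\tau}+\frac\tau n\sum_i\Xi_i.$$
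Choose $\tau:=\sqrt{(\varepsilon+1/n)/2}\le1$. The right side then has expectation at most $K\sqrt{\varepsilon+1/n}$.

Finally, (7) and the convexity and Lipschitz continuity of $\ell$ give
$$\mathrm{bar}(W^A,W^B)\le\frac1{2n}\sum_i\mathbb E_x|x^\top\Delta\theta_i|\le\frac\sigma{2n}\sum_i\big(\mathrm{dist}_i(W^A)+\mathrm{dist}_i(W^B)\big).$$
Taking the supremum over $W^A,W^B\in\mathcal S_\varepsilon$ and then the expectation proves the theorem. $\square$
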